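# Pruning by Value Reuse in LTLf Modulo Theories: Termination beyond Bounded Lookback

Claude

*Autonomous unpublished manuscript*

## Abstract

The tableau of Geatti, Gianola and Gigante semi-decides LTLf Modulo Theories (LTLf$^{\mathrm{MT}}$) over decidable theories. We add a pruning rule that preserves soundness and completeness and asks nothing more of the theory solver. Over every theory, the new tableau is finite on formulas of *bounded hard lookback*. This condition limits the number of general constraints on a dependency path, but does not count order comparisons, polynomial disequalities, congruences, or bounds $y\ge f(\bar x)$ with $f$ monotone and at least as large as its arguments. We also prove two converses. For a set of literals closed under adding unary predicates, the tableau always terminates if and only if satisfiability is decidable, where both range over all extensions of the theory with decidable quantifier-free satisfiability. Over linear rational arithmetic with unrestricted constraints inside each state, we determine exactly which relations between consecutive states keep satisfiability decidable.

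## 1 Introduction

Linear Temporal Logic over finite traces (LTLf) [De Giacomo and Vardi, 2013] describes terminating executions by means of propositions. To describe executions that handle data, Geatti, Gianola and Gigante [2022] introduced LTLf$^{\mathrm{MT}}$, whose atoms belong to a first-order theory and may compare consecutive states. Their main theorem gives a sound and complete tableau. It yields a semi-decision procedure over decidable theories, but may run forever on an unsatisfiable formula.

Geatti, Gianola, Gigante and Winkler [2023] added a rule called Prune, which makes the tableau finite on formulas with *finite memory*. They derived decidability for five classes: formulas without cross-state comparisons, formulas using only eventually and tomorrow operators, formulas of bounded lookback, and formulas that iterate only monotonicity constraints or only periodicity constraints. Prune tests entailment between quantified formulas, even for quantifier-free input. Moreover, these classes do not mix freely. One increasing timestamp destroys bounded lookback, and one iterated database lookup leaves the two arithmetic classes.

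This paper introduces a different rule, Reuse. It discards a branch when every execution along it can be shortened using only values that already occur in that execution. We prove the following.

1. The tableau remains sound and complete, and is effective under the original hypothesis. It can be combined with Prune, and the combination terminates on strictly more formulas than Prune alone (Theorem 1).
2. Over every theory, the tableau is finite on formulas of *bounded hard lookback* (Theorem 2). These include the five classes above, with lookback measured along tableau branches. They also include formulas without finite memory that iterate nonlinear arithmetic or mix order with uninterpreted functions.
3. Consider a fragment given by a set of literals together with arbitrary unary predicates. If it is decidable over all extensions of the theory with decidable quantifier-free satisfiability, then the tableau decides it (Theorem 3).
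4. Over linear rational arithmetic, allow any constraint inside a state and finitely many relations between states. Then either the tableau always terminates or satisfiability is undecidable (Theorem 4).

Several ingredients of our class are known to be decidable separately. These are order constraints [Demri and D'Souza, 2007; Segoufin and Toruńczyk, 2011], gap-order constraints [Revesz, 1993; Bozzelli and Pinchinat, 2014], and feedback freedom and bounded lookback [Damaggio et al., 2012; Felli et al., 2022]. Felli et al. also compose such systems sequentially or over disjoint variables. Our condition lets them share variables inside one loop. A complementary line of work obtains decidability from properties of the theory, such as amalgamation or model completions [Bojańczyk et al., 2013; Gianola et al., 2024; 2026]. Theorem 2 assumes no such property.

The rule descends from the simple-path constraints of Sheeran et al. [2000] and from boundedness tests for Datalog [Naughton, 1989]. Our treatment of disequalities uses the *equations* of Pillay and Srour [1984], in the semi-ladder form of Fabiański et al. [2019]. The main new argument is a way of splicing two similar parts of an execution along a cut that meets different variables at different times.

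Section 2 recalls the logic and Section 3 gives two use cases. Sections 4 and 5 present the rule and the termination theorem, and Section 6 gives the converses. Section 7 gives an SMT encoding and Section 8 concludes. The longer proofs are in the Appendix.

## 2 LTL Modulo Theories over Finite Traces

We use the logic of Geatti et al. [2022]. For instance, $x=0\land((\bigcirc x>x)\;\mathsf U\;P(x))$ says that $x$ starts at zero and grows until it satisfies $P$.

**Syntax.** Fix a computable multi-sorted signature with equality. Each formula comes with a finite nonempty set $V$ of *data variables*, and we put $k=|V|$. For $x\in V$, terms may contain the *next* term $\bigcirc x$ and the *weak next* term $\ominus x$. Formulas are given by

$$\phi::=\lambda\mid\phi\lor\phi\mid\phi\land\phi\mid\mathsf X\phi\mid\widetilde{\mathsf X}\phi\mid\phi\,\mathsf U\,\phi\mid\phi\,\mathsf R\,\phi .$$

Here $\lambda$ is a first-order formula in negation normal form, possibly $\top$ or $\bot$. Its free variables are data variables, and data variables are never quantified. We write $\mathsf F\phi$ for $\top\,\mathsf U\,\phi$ and $\mathsf G\phi$ for $\bot\,\mathsf R\,\phi$.

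**Semantics.** A *theory* $\mathcal T$ is a class of structures. A *word* consists of some $M\in\mathcal T$ and assignments $\mu_0,\dots,\mu_m$ of values in $M$ to $V$. A first-order formula $\lambda$ has two readings.

- The formula $\lambda^\to(V,V')$ replaces $\bigcirc x$ and $\ominus x$ by $x'$.
- The formula $\lambda^\dashv(V)$ replaces atoms containing $\bigcirc$ by $\bot$, and the remaining atoms containing $\ominus$ by $\top$.

At $i<m$, $\lambda$ holds if $M\models\lambda^\to(\mu_i,\mu_{i+1})$. At $m$, it holds if $M\models\lambda^\dashv(\mu_m)$. The temporal operators have their usual finite-trace meaning. In particular, $\mathsf X\phi$ is false and $\widetilde{\mathsf X}\phi$ is true at $m$. A *model* of $\phi$ is a word in which $\phi$ holds at $0$.

A theory is *solvable* if satisfiability of quantifier-free formulas is decidable. We speak of the *effective case* when $\phi$ is quantifier-free and $\mathcal T$ is solvable, or when first-order satisfiability in $\mathcal T$ is decidable. Fresh propositional letters need no further assumption, since case distinction eliminates them. LIA and LRA denote linear arithmetic over $\mathbb Z$ and $\mathbb Q$.

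## 3 Use cases

**Data-aware processes.** In an auction, let $p$ be the current offer and $b$ the bidder, and let uninterpreted functions represent a database. Each offer must be affordable, and the next must be higher and come from another firm:

$$p=0\land\Big(\big(p\le \mathit{credit}(b)-\mathit{fee}(b)\ \land\ \bigcirc p\ge p+1\ \land\ \mathit{firm}(\bigcirc b)\ne\mathit{firm}(b)\big)\;\mathsf U\;\gamma(p,b)\Big).\tag{1}$$

The goal $\gamma$ is any quantifier-free formula without next terms. The offers form an unbounded dependency chain. The least possible offer after $n$ steps is $n$, so the formula does not have finite memory in general.

**Numeric planning.** Over the nonnegative reals, consider two actions with nonlinear minimum costs and a forbidden relation between consecutive states:

$$\Big(\big((\bigcirc x\ge x+y+xy\land\bigcirc y=y)\lor(\bigcirc y\ge x+y+x^2\land\bigcirc x=x)\big)\land x\cdot\bigcirc y\ne y\cdot\bigcirc x+1\Big)\;\mathsf U\;\gamma(x,y).\tag{2}$$

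Section 5 shows that our tableau decides both families.

## 4 One-pass tree-shaped tableau with value reuse

We first recall the tableau of Geatti et al. [2022], which adapts that of Reynolds [2016]. Nodes are labelled by sets of formulas, and the root by $\{\phi\}$. The following *expansion rules* are applied in a fixed order. Each replaces a formula by one of the sets shown, with one child per set.

| Formula | First child | Second child |
|---|---|---|
| $\alpha\lor\beta$ | $\{\alpha\}$ | $\{\beta\}$ |
| $\alpha\land\beta$ | $\{\alpha,\beta\}$ | |
| $\alpha\,\mathsf U\,\beta$ | $\{\beta\}$ | $\{\alpha,\mathsf X(\alpha\,\mathsf U\,\beta)\}$ |
| $\alpha\,\mathsf R\,\beta$ | $\{\alpha,\beta\}$ | $\{\beta,\widetilde{\mathsf X}(\alpha\,\mathsf R\,\beta)\}$ |

A node is *poised* if no expansion applies. Let $\mathrm{Exp}(\Theta)$ be the set of poised labels obtained from $\Theta$. A poised node with label $\Gamma$ that is neither accepted nor rejected has one child, labelled

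$$\mathrm{step}(\Gamma)=\{\psi\mid \mathsf X\psi\in\Gamma\text{ or }\widetilde{\mathsf X}\psi\in\Gamma\}.$$

We write $\Gamma^\to$ and $\Gamma^\dashv$ for the two readings of the conjunction of the first-order formulas in $\Gamma$.

**Definition 1 (Tight run).** A *track* of length $m$ is a sequence $\Gamma_0,\dots,\Gamma_{m-1}$ with $\Gamma_i\in\mathrm{Exp}(\Theta_i)$, where $\Theta_0=\{\phi\}$ and $\Theta_{i+1}=\mathrm{step}(\Gamma_i)$. Its *residue* is $\Theta_m$. A *run* in $M\in\mathcal T$ is a track with assignments $\mu_0,\dots,\mu_m$ such that $M\models\Gamma_i^\to(\mu_i,\mu_{i+1})$ for all $i<m$. Its *end* is $(\Theta_m,\mu_m)$, and its *values* are the elements $\mu_i(x)$. A run is *tight* if no shorter run in $M$ has the same end and uses only its values.

The set $\mathcal R$ of all residues is finite and computable from $\phi$.

Consider a branch ending in a poised node, with poised labels $\Gamma_0,\dots,\Gamma_m$. Take copies $V^i=\{x^i\mid x\in V\}$ of the variables, and put $\Omega_m=\bigwedge_{i<m}\Gamma_i^\to(V^i,V^{i+1})$. The following rules are tried in order. The first two are the original ones, with their auxiliary letters eliminated.

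- **Empty.** Accept if $\Gamma_m$ contains no formula $\mathsf X\psi$ and $\Omega_m\land\Gamma_m^\dashv(V^m)$ is satisfiable.
- **Contradiction.** Reject if $\Omega_m\land(\Gamma_m^\to(V^m,V^{m+1})\lor\Gamma_m^\dashv(V^m))$ is unsatisfiable.
- **Reuse.** Reject if no run with track $\Gamma_0,\dots,\Gamma_{m-1}$ is tight.

Reuse takes one satisfiability query and introduces no quantifiers. Let $\bar u,\bar v$ range over the well-sorted $k$-tuples from $V^0\cup\dots\cup V^m$. Take fresh letters $r[j,\Theta,\bar u]$ for $0\le j<m$ and $\Theta\in\mathcal R$. Let $H_m(\Theta_m)$ be the conjunction of all clauses of the following forms over these letters:

$$r[0,\{\phi\},\bar u],\qquad\quad \neg r[j,\Theta_m,V^m],$$

$$r[j,\Theta,\bar u]\land\Gamma^\to(\bar u,\bar v)\ \to\ r[j+1,\mathrm{step}(\Gamma),\bar v]\qquad(\Gamma\in\mathrm{Exp}(\Theta)).$$

Fix a run of length $m$. In the least solution of the first and third kinds of clause, $r[j,\Theta,\bar u]$ holds exactly when some run of length $j$ over the same values ends in $(\Theta,\bar u)$. This follows by induction on $j$. Hence Reuse applies if and only if $\Omega_m\land H_m(\Theta_m)$ is unsatisfiable. For fixed $\phi$, this formula has size polynomial in $m$. No other branch is consulted.

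**Theorem 1 (Soundness and completeness).** *Over every theory, the tableau with Reuse has an accepted branch if and only if $\phi$ is satisfiable. In the effective case, its rules are decidable. Soundness and completeness persist if Prune is added as a last rule.*

The tableau with both rules is a subtree of the tableau with Prune, so it is finite whenever the latter is. The converse fails. Over LIA, take

$$x\ne0\land x<y\land\big((\bigcirc x=x+1\land\bigcirc y=y+1)\;\mathsf U\;x=y\big).$$

A branch choosing $x=y$ is contradictory. On the remaining branch, the states reachable in $n$ steps are those with $x\ne n$ and $x<y$. Prune needs one of these sets to be included in an earlier one, so it never fires. However, a run of length three can be shortened by dropping its first one or two states, since $x$ cannot vanish in both the second and the third. Thus Reuse closes the branch.

From now on, "the tableau" means the tableau with Reuse and without Prune.

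## 5 Termination

A *constraint* of $\phi$ is a formula $\lambda^\to$, where $\lambda$ is a first-order formula in a label of some track. A *semi-ladder* of length $s$ for a formula $\lambda(\bar u;\bar v)$ is a sequence of pairs $(\bar a_1,\bar b_1),\dots,(\bar a_s,\bar b_s)$ in some $M\in\mathcal T$ such that

$$M\models\lambda(\bar a_i;\bar b_i)\text{ for all }i,\qquad M\not\models\lambda(\bar a_i;\bar b_j)\text{ for all }i<j.$$

Reversing the sequence exchanges the roles of $\bar u$ and $\bar v$.

**Definition 2 (Classification).** A *classification* of $\phi$ consists of a number $s\ge2$, a linear order $\preceq$ on the domain of each $M\in\mathcal T$, and one of the following roles for each constraint. The orders need not be definable.

1. A *copy* is equivalent to $u=v$, for some $u,v\in V\cup V'$.
2. A *bound* $\lambda(u_1,\dots,u_n,v)$ has distinct variables, called its *inputs* $u_i$ and its *top* $v$. Whenever $\lambda(\bar a,b)$ holds, all $a_i\preceq b$. Moreover, $\lambda$ stays true when inputs decrease and the top increases.
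3. A *block constraint* has its free variables partitioned into *blocks*. However the blocks are split into two groups, there is no semi-ladder of length $s$.

Every constraint is a block constraint with a single block. Examples of bounds are $u<v$, $u\le v$, and $f(\bar u)\le v$ for monotone $f$ with $f(\bar u)\ge\max\bar u$. The last form includes the gap-order constraints $u+c\le v$ with $c\ge0$.

**Lemma 1.** *For large enough $s$, the following are block constraints with singleton blocks: polynomial disequalities over subsets of $\mathbb R$, and polynomial congruences over $\mathbb Z$ to a fixed modulus and their negations. In any theory, $t_1(\bar u)\ne t_2(\bar v)$ with $\bar u,\bar v$ disjoint is a block constraint with blocks $\bar u$ and $\bar v$.*

*Proof.* For $p\ne0$ we use the standard rank argument. A semi-ladder makes the matrix $(p(\bar a_i,\bar b_j))_{i,j}$ triangular and invertible. Its rank is at most the number of monomials of $p$.

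For a congruence or its negation, a long sequence has $i<j$ with $\bar b_i$ and $\bar b_j$ congruent. Then $\lambda(\bar a_i;\bar b_j)$ holds.

For $t_1\ne t_2$, a semi-ladder of length three gives $t_1(\bar a_2)=t_2(\bar b_3)=t_1(\bar a_1)=t_2(\bar b_2)$, a contradiction. ∎

The *positions* of a run of length $m$ are the pairs $(x,t)$ with $x\in V$ and $0\le t\le m$. Each constraint from $\Gamma_t$ has an *instance* at time $t$, obtained by putting $(x,t)$ for $x$ and $(x,t+1)$ for $x'$.

**Definition 3 (Hard lookback).** Copy instances generate an equivalence on positions. Its classes are the vertices of the *dependency graph* of the run. Two distinct classes are joined by a *light* edge if they meet the same instance of a bound. They are joined by a *hard* edge if they meet the same block of an instance. A classification has *hard lookback at most $d$* if, for every run, every simple path of this graph has at most $d$ hard edges. A formula has *bounded hard lookback* if it has such a classification for some $d$.

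**Theorem 2 (Termination).** *Let $\mathcal T$ be any theory. Suppose that $\phi$ has a classification with parameter $s$ and hard lookback at most $d$. Then all tight runs are shorter than a number $N$ computable from $\phi$, $s$ and $d$ alone. Hence the tableau is finite, and in the effective case it decides whether $\phi$ is satisfiable.*

The procedure need not know the classification. To apply the theorem, call a constraint *iterated* if it comes from within the left argument of an until or the right argument of a release.

**Corollary 1.** *The tableau is finite in each of the following cases.*

1. *When every constraint other than a copy is a single block, the simple paths of the dependency graphs have bounded length.*
2. *In some classification, every iterated constraint is a copy, a bound, or a block constraint with singleton blocks.*
3. *For every constraint $\lambda(V;V')$, the lengths of its semi-ladders are bounded.*

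*Proof.* Case 1 is immediate.

In case 2, make every other constraint a single block. Attribute each formula in a label to an occurrence in $\phi$ that produced it. An until releases its right argument, and a release its left argument, only when it stops being carried forward. By induction on the syntax tree, each occurrence outside the iterated arguments is therefore introduced at most once along a track. So the other constraints have at most $|\phi|$ instances. Each contributes fewer than $2k$ edges to a simple path.

In case 3, split the variables of each constraint into an unprimed and a primed block. No edge then joins different times, so $d=k$ suffices. ∎

Case 1 is the bounded lookback of Felli et al. [2022] and Geatti et al. [2023], read along tableau branches. Case 2 contains the formulas using only $\mathsf F,\mathsf X,\widetilde{\mathsf X}$, and those iterating only monotonicity or periodicity constraints. It also contains their mixtures with gap-order constraints, and formula (2). Case 3 contains the formulas without cross-state comparisons. It further allows any disequalities from Lemma 1 between consecutive states, with no restriction inside a state.

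Formula (1) uses the full theorem. The positions of $p$ form a light path, and each position of $b$ is attached only to the simultaneous position of $p$. Its hard lookback is at most two.

## 6 Optimality

The semi-decision procedure of Geatti et al. works over every solvable theory. Our first converse concerns decidability results with the same robustness.

An *extension* of $\mathcal T$ is a theory over a larger signature whose reducts are exactly the members of $\mathcal T$. Let $\Lambda$ be a set of literals, possibly with next terms. Over an extension, $\mathrm{LTL}[\Lambda]$ consists of the quantifier-free formulas whose literals lie in $\Lambda$ or have the form $P(x)$ or $\neg P(x)$. Here $P$ is any unary predicate and $x$ is any data variable.

**Theorem 3 (Optimality under extensions).** *For a solvable theory $\mathcal T$ and a set $\Lambda$ of its literals, the following are equivalent.*

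1. *Over every solvable extension of $\mathcal T$, the tableau is finite on all of $\mathrm{LTL}[\Lambda]$.*
2. *Over every solvable extension of $\mathcal T$, some algorithm decides satisfiability for $\mathrm{LTL}[\Lambda]$.*

The algorithm in item 2 may depend on the extension. The theorem does not say that the tableau is optimal over each single theory, since its proof constructs a new theory. Our second converse stays within LRA.

**Theorem 4 (Dichotomy over LRA).** *Name finitely many LRA-definable relations $R(\bar u;\bar v)$ by predicate symbols. Consider the quantifier-free formulas over LRA in which every literal with a next or weak next term is an unnegated atom $R(\bar x;\bigcirc\bar y)$, where $\bar x,\bar y$ are tuples of data variables. If every $R$ has semi-ladders of bounded length, the tableau is finite on all these formulas. Otherwise their satisfiability is undecidable.*

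## 7 The SMT encoding

As in the original procedure, all branches of one depth can be examined together. Take letters $q[i,\Theta]$ for $i\le m$ and $\Theta\in\mathcal R$. Let $[\![\phi]\!]_m$ state that $q[0,\{\phi\}]$ holds, that exactly one $q[i,\Theta]$ holds for each $i$, and that

$$\bigwedge_{i<m}\ \bigvee_{\Theta,\ \Gamma\in\mathrm{Exp}(\Theta)}\big(q[i,\Theta]\land\Gamma^\to(V^i,V^{i+1})\land q[i+1,\mathrm{step}(\Gamma)]\big)\ \land\ \bigvee_\Theta\big(q[m,\Theta]\land H_m(\Theta)\big).$$

Its solutions describe the tight runs of length $m$. Let $\|\phi\|_m$ be its conjunction with $\bigvee(q[m,\Theta]\land\Gamma^\dashv(V^m))$. This disjunction ranges over all $\Theta$ and all $\Gamma\in\mathrm{Exp}(\Theta)$ containing no formula $\mathsf X\psi$.

For $m=0,1,\dots$, the algorithm answers UNSAT if $[\![\phi]\!]_m$ is unsatisfiable. It answers SAT if $\|\phi\|_m$ is satisfiable, and otherwise continues.

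**Theorem 5.** *In the effective case, the answers of this algorithm are correct. It halts whenever $\phi$ is satisfiable or the tableau is finite.*

## 8 Conclusions

One further satisfiability query per poised node turns the LTLf$^{\mathrm{MT}}$ tableau into a decision procedure for bounded hard lookback, under the hypothesis that previously gave semi-decidability. Theorems 3 and 4 describe two settings in which no procedure decides more fragments.

The bound $N$ from our proof is a tower of exponentials whose height grows with $k$, and we do not know the exact complexity. The rule has not been implemented. Generating the clauses of $H_m$ on demand would be a natural first step.

## Appendix: Proofs

### Tableau for LTLf$^{\mathrm{MT}}$

Say that $\Gamma$ *closes* a run in $M$ with end $(\Theta,\mu)$ if $\Gamma\in\mathrm{Exp}(\Theta)$, it contains no formula $\mathsf X\psi$, and $M\models\Gamma^\dashv(\mu)$.

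**Lemma 2.** *A word is a model of $\phi$ if and only if its assignments are those of a run closed by some label. If the word is a shortest model, every prefix of such a run is shortest among the runs in $M$ with the same end.*

*Proof.* The expansion rules are equivalences. So $\Theta$ holds at a position exactly when some $\Gamma\in\mathrm{Exp}(\Theta)$ does. Before the last position, $\Gamma$ holds at $i$ exactly when $\Gamma^\to(\mu_i,\mu_{i+1})$ is true and $\mathrm{step}(\Gamma)$ holds at $i+1$. At the last position, it holds exactly when it contains no $\mathsf X\psi$ and $\Gamma^\dashv$ is true. The first claim follows by forward induction in one direction and backward induction in the other.

Replacing a prefix by a shorter run with the same end gives a shorter closed run, and hence a shorter model. ∎

**Proof of Theorem 1.** An accepted branch provides a closed run, and thus a model.

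Conversely, take a shortest model $\mu_0,\dots,\mu_m$ and follow the branch with the labels given by Lemma 2. Consider its poised node number $j<m$. Contradiction does not apply, as $\mu_0,\dots,\mu_{j+1}$ shows. Reuse does not apply, because the prefix of length $j$ is tight.

Prune fires only if some $i<j$ has $\Gamma_i=\Gamma_j$ and, in each structure, every assignment reachable along $\Gamma_0,\dots,\Gamma_j$ is reachable along $\Gamma_0,\dots,\Gamma_i$ [Geatti et al., 2023, Section 3]. This would shorten the prefix of length $j+1$, contrary to Lemma 2.

So the branch is accepted at node $m$ at the latest. Effectiveness was shown in Section 4. ∎

### Termination

Fix a classification and a run of length $m$ in $M$. The *value* of the position $(x,t)$ is $\mu_t(x)$, and *layer* $t$ is $V\times\{t\}$. An interval $I=[a,b]\subseteq[0,m]$ with $a<b$ has length $b-a$. Its positions are those in layers $a,\dots,b$. Its labels and instances are those at times $a,\dots,b-1$.

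Let $D_I$ be the following directed graph on the positions of $I$. Each bound instance of $I$ gives an arc from every input to the top. Each copy instance of $I$ gives arcs in both directions. Along an arc, the value does not decrease and the layer changes by at most one.

An *ascent* of $I$ is a simple directed path in $D_I$ from layer $a$ to layer $b$. A *descent* is one from layer $b$ to layer $a$. Let $f^+(I)$ and $f^-(I)$ be the maximum numbers of vertex-disjoint ascents and descents, respectively. Put $f=f^++f^-$, so that $0\le f\le2k$.

Let $J=[a',b']\subseteq I$. A simple path in $D_I$ from a layer $\le a'$ to a layer $\ge b'$ contains an ascent of $J$. To obtain it, stop at the first visit to layer $b'$ and start at the last preceding visit to layer $a'$. The same holds for descents. In particular, $f^\pm(J)\ge f^\pm(I)$.

Call $I$ *$\ell$-stable* if its length is at least $\ell$ and $f(J)=f(I)$ for all subintervals $J$ of length $\ell$.

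**Lemma 3.** *In an $\ell$-stable interval $I$, each position can be given at most one up mark and at most one down mark, both from $\{1,\dots,k\}$, with the following properties.*

1. *Let $v$ be at least $\ell$ layers after $u$. If they have the same up mark, the value of $u$ is $\preceq$ that of $v$. If they have the same down mark, it is $\succeq$ that of $v$.*
2. *A directed path in $D_I$ that ends at least $\ell$ layers after its start contains a position with an up mark. One that ends at least $\ell$ layers before its start contains a position with a down mark.*

*Proof.* Let $p=f^+(I)$. Take disjoint ascents $A_1,\dots,A_p$ of $I$, and give up mark $r$ to the positions of $A_r$. By stability, every subinterval $J$ of length $\ell$ has $f^+(J)=p$. Each $A_r$ contains an ascent of $J$.

A path violating item 2 would contain a further ascent of such a $J$, disjoint from these $p$. This is impossible.

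For item 1, let $u,v$ lie on $A_r$, with $u$ in layer $t$. Suppose that $A_r$ visits $v$ before $u$. Its part up to $v$ and its part from $u$ are disjoint, and each contains an ascent of $[t,t+\ell]$. With the other paths, this again gives $p+1$ disjoint ascents. So $u$ comes first on $A_r$, and the inequality follows.

Down marks are defined from descents, and the argument is symmetric. ∎

Put $w=2\ell(d+2)$. Let $L$ be the number of labels that occur in tracks. Let $\rho$ be a Ramsey number such that every colouring of the pairs of a $\rho$-element set with $w|\phi|4^k$ colours has a monochromatic subset of size $s$. Define

$$g(\ell)=w\cdot L^w(k+1)^{2k(w+1)}\cdot\rho .$$

**Lemma 4.** *An $\ell$-stable interval of length $g(\ell)$ contains intervals $W$ and $W+\delta$ of length $w$, with $\delta\ge w$, that have the same labels and marks and satisfy the following. Every instance of a block constraint in $W$ stays true when any set of its blocks receives the values of the corresponding positions of $W+\delta$.*

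*Proof.* Cut the interval into consecutive windows of length $w$. At least $\rho$ of them have the same labels and marks.

Suppose that every pair of these windows fails the last condition. Colour each pair by a failing instance, given by its relative time and its constraint, together with a failing set of blocks. There are at most $w|\phi|4^k$ colours, so some $s$ windows form a monochromatic set.

In the $i$-th of these windows, let $\bar b_i$ be the values of the chosen blocks and $\bar a_i$ the values of the other blocks. The pairs $(\bar a_i,\bar b_i)$ form a semi-ladder of length $s$, contradicting Definition 2. ∎

For a position $(x,t)$ of $W$, call $\mu_t(x)$ its *early* value and $\mu_{t+\delta}(x)$ its *late* value. The early values satisfy all instances of $W$, and so do the late values.

**Lemma 5.** *One can choose the early or the late value at each position of $W$ so that all instances of $W$ hold, the first layer has its early values, and the last layer has its late values.*

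*Proof.* Call a position *rising*, *falling* or *fixed* according as its late value is greater than, less than or equal to its early value. Since $\delta\ge\ell$, Lemma 3(1) shows that rising positions have no down mark and falling positions have no up mark.

The instances of $W$ define *forcing arcs* between non-fixed positions:

- **(C)** in both directions between the positions of a copy;
- **(H)** in both directions between any two positions of one block;
- **(B)** within a bound, from every rising input or falling top to every falling input or rising top.

We claim that no forcing path leads from the last layer of $W$ to the first. Otherwise, choose such a path with the fewest arcs of types (H) and (B), and take it to be simple.

*The path has at most $d+1$ arcs of type (H).* Call the components of $W$ under its own copy instances *local classes*. The members of a local class have equal early values and equal late values. Hence a non-fixed local class is strongly connected by (C) arcs.

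By minimality, the path traverses distinct local classes $K_0,\dots,K_n$, and its arcs of types (H) and (B) are exactly the $n$ arcs between consecutive classes. Also by minimality, only $K_0$ meets the last layer and only $K_n$ meets the first.

Instances outside $W$ touch $W$ only in these two layers. Therefore $K_1,\dots,K_{n-1}$ are whole classes of the run, and they differ from the class containing $K_0$. If $n\ge1$, the classes $K_0,\dots,K_{n-1}$ thus give a simple path in the dependency graph. On it, (H) arcs become hard edges and (B) arcs become light edges. It has at most $d$ hard edges, and only the arc into $K_n$ has been omitted.

*A subpath without (H) arcs ends at most $2\ell-1$ layers before its start.* A (C) arc joins two rising or two falling positions. A (B) arc leads from a rising input to a rising top, from a falling top to a falling input, or from a rising input to a falling input.

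The subpath therefore consists of three parts, any of which may be absent. The first is a directed path of $D_W$ through rising positions. The second is a single arc from a rising to a falling position. The third is the reverse of a directed path of $D_W$ through falling positions. The first part has no down mark and the third has no up mark. By Lemma 3(2), each ends at most $\ell-1$ layers before its start. The middle arc accounts for at most one more layer.

Altogether, the path goes back by at most $(d+2)(2\ell-1)+(d+1)=w-1$ layers. This proves the claim.

Let $S$ be the set of positions reachable by forcing arcs from the non-fixed positions of the last layer. Choose late values on $S$ and early values elsewhere. By the claim, both boundary layers have the required values. It remains to check the instances.

- *Copies.* The two positions are both in $S$ or both outside it.
- *Block constraints.* The non-fixed positions of a block are all in $S$ or all outside it. So each block has entirely early or entirely late values, and Lemma 4 applies.
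- *Bounds.* Suppose first that $S$ contains no rising input and no falling top of the instance. Then every input is at most its early value, and the top is at least its early value. The bound holds by monotonicity. Otherwise, by (B), $S$ contains all falling inputs, and contains the top if it is rising. Then every input is at most its late value, and the top is at least its late value. Again monotonicity applies. ∎

**Proof of Theorem 2.** Let $\ell_0=1$, $\ell_{j+1}=g(\ell_j)$ and $N=\ell_{2k+1}$. Consider a run of length $m\ge N$, and start with any interval of length $N$.

While the current interval has length $\ell_{j+1}$ and is not $\ell_j$-stable, pass to a subinterval of length $\ell_j$ with larger $f$. Since $0\le f\le2k$, this happens at most $2k$ times. We thus reach an $\ell$-stable interval of length $g(\ell)$, for some $\ell$.

Apply Lemmas 4 and 5, and write $W=[a,a+w]$. The sequence

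$$\Gamma_0,\dots,\Gamma_{a+w-1},\ \Gamma_{a+w+\delta},\dots,\Gamma_{m-1}$$

is a track with the original residue, because $\Gamma_{a+w-1}=\Gamma_{a+w+\delta-1}$. Assign $\mu_t$ at times $t\le a$, the values of Lemma 5 inside $W$, and $\mu_{t+\delta}$ at times $t\ge a+w$. These prescriptions agree on the boundary layers.

The result is a run of length $m-\delta$ with the same end and no new values. So the original run is not tight. Consequently, every branch has at most $N+1$ poised nodes, and the tableau is finite. ∎

### Optimality

**Proof of Theorem 3.** Item 1 implies item 2 by Theorem 1.

Conversely, suppose that $\phi\in\mathrm{LTL}[\Lambda]$ has an infinite tableau over a solvable extension $\mathcal T_1$. By König's lemma there is an infinite branch. Reuse never fires on it, so some residue $\Theta^*$ has arbitrarily long tight runs.

*The theory.* Let $h(e)\in\mathbb N\cup\{\infty\}$ be the running time of the $e$-th Turing machine on empty input. Add unary predicates $D_{e,x}$ and $E_{e,x}$ for $e\in\mathbb N$ and $x\in V$. An *$e$-run* is a run with residue $\Theta^*$ in which each $x$ always satisfies $D_{e,x}$ and finally satisfies $E_{e,x}$. Add also a finite sort interpreted as $\mathcal R$, with predicates $Q_\Theta$ naming its elements.

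Let $\mathcal T_2$ consist of all such expansions of members of $\mathcal T_1$ in which, for every $e$, no $e$-run is shorter than $h(e)$. Making all $D_{e,x}$ empty shows that $\mathcal T_2$ is an extension.

*Solvability.* We instantiate the axioms locally, in the manner of Sofronie-Stokkermans [2005]. Let $\chi$ be quantifier-free, and eliminate its variables of the finite sort by case distinction. Let $U$ be the set of terms to which $\chi$ applies a predicate $D_{e,x}$ or $E_{e,x}$. Put $B=|\mathcal R|\,|U|^k$.

For each index $e$ mentioned in $\chi$, add the statement that no $e$-run shorter than $\min(h(e),B)$ is formed from values of terms in $U$. This is a finite quantifier-free conjunction over tracks and tuples of terms. It can be computed by simulating machine $e$ for $B$ steps. Call the result $\chi^+$.

Every $\mathcal T_2$-model of $\chi$ satisfies $\chi^+$. Conversely, let $\chi^+$ hold in a member of $\mathcal T_1$ with the new predicates interpreted arbitrarily. Restrict the predicates with mentioned indices to the values of $U$, and make the others empty. This preserves $\chi^+$. A shortest $e$-run repeats no pair of a residue and an assignment, so it is now shorter than $B$. By $\chi^+$, it cannot be shorter than $h(e)$. Thus the structure belongs to $\mathcal T_2$.

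Finally, satisfiability of $\chi^+$ with uninterpreted predicates reduces to quantifier-free satisfiability in $\mathcal T_1$. As in Ackermann's reduction, replace each new atom $P(t)$ by a letter $p_t$ and add the clauses $t=t'\to(p_t\leftrightarrow p_{t'})$.

*Undecidability.* Let $z$ be a new data variable of the finite sort. Let $\Gamma^{\mathrm{fo}}$ be the conjunction of the first-order formulas in $\Gamma$. Put

$$\tau=\bigvee_{\Theta,\ \Gamma\in\mathrm{Exp}(\Theta)}\big(Q_\Theta(z)\land\Gamma^{\mathrm{fo}}\land\mathsf X\,Q_{\mathrm{step}(\Gamma)}(z)\big),$$

$$\psi_e=Q_{\{\phi\}}(z)\ \land\ \mathsf G\bigwedge_{x\in V}D_{e,x}(x)\ \land\ \Big(\tau\;\mathsf U\;\big(Q_{\Theta^*}(z)\land\bigwedge_{x\in V}E_{e,x}(x)\big)\Big).$$

Then $\psi_e\in\mathrm{LTL}[\Lambda]$. It is satisfiable exactly when some member of $\mathcal T_2$ has an $e$-run. If $h(e)=\infty$, there is none.

If $h(e)$ is finite, take a tight run with residue $\Theta^*$ and length at least $h(e)$. Let $D_{e,x}$ contain its values of the sort of $x$, and let $E_{e,x}$ contain only the final value of $x$. Make the predicates with other indices empty. By tightness there is no shorter $e$-run, so this structure is in $\mathcal T_2$.

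Hence $\psi_e$ is satisfiable if and only if machine $e$ halts, and item 2 fails. ∎

For Theorem 4, a *channel* of $R$ is a pair of rational affine maps $\bar a(\cdot),\bar b(\cdot)$ such that, for some ${\bowtie}\in\{=,<,\le,>,\ge\}$,

$$R(\bar a(\xi);\bar b(\eta))\iff\xi\bowtie\eta\qquad\text{for all rational }\xi,\eta\in(-1,1).$$

**Lemma 6.** *An LRA-definable relation without a channel has semi-ladders of bounded length.*

*Proof.* We omit bars on tuples. By quantifier elimination, $R(a;b)$ is determined by the signs of finitely many forms $h_r=\alpha_r(a)+\beta_r(b)$, for $1\le r\le n$, with $\alpha_r$ affine and $\beta_r$ linear. By induction on $j$, we bound the length of semi-ladders whose first components lie in an affine space $A$ of dimension at most $j$. The bound will not depend on $A$.

At the cost of a factor $3^n$, assume that all pairs of the semi-ladder have the same sign vector. Let $F$ be the set of all $(a,b)$ with $a\in A$ and this sign vector. It is convex, open in its affine hull, and contained in $R$. Its projections $A_0$ and $B_0$ are convex and open in their affine hulls $A'$ and $B'$.

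Call $h_r$ *mixed* if $\alpha_r$ is nonconstant on $A'$ and $\beta_r$ is nonconstant on $B'$. On $A'\times B'$, any other form depends on at most one argument. So throughout $A_0\times B_0$ it has the sign that it has on $F$. Call a point of $A_0\times B_0$ *generic* if no mixed form vanishes there.

*The truth value of $R$ is the same at all generic points.* The zero sets of the mixed forms are hyperplanes of $A'\times B'$. They cut the open convex set $A_0\times B_0$ into chambers, and $R$ is constant on each chamber. Any two chambers are joined by a segment that crosses one hyperplane at a time.

Let $(a,b)$ be a crossing point, on the zero set of $h_r$. Since $h_r$ is mixed, there are small directions $c$ in $A'$ and $c'$ in $B'$ with

$$h_r(a+\xi c,\ b+\eta c')=\varepsilon(\xi-\eta)\qquad\text{for some }\varepsilon>0.$$

For $\xi,\eta\in(-1,1)$, these points stay in $A_0\times B_0$ and off the other hyperplanes. So on them $R$ depends only on the sign of $\xi-\eta$. Different truth values on the two sides would give a channel.

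*All generic points are in $R$.* Take $(a,b)\in F$. The directions of $F$ project onto the directions of $B'$. We can therefore choose a small direction $(c,c')$ of $F$ with $\beta_r(c')\ne0$ for every mixed $h_r$. For $\xi,\eta\in(-1,1)$, the point $(a+\xi c,b+\eta c')$ lies in $A_0\times B_0$, and it lies in $F$ when $\xi=\eta$.

When $\xi\ne\eta$, the point is generic. Indeed, a mixed form vanishing on $F$ takes the value $(\eta-\xi)\beta_r(c')$, and the other mixed forms stay nonzero because the direction is small. If generic points were outside $R$, we would have a channel for equality.

*The induction.* For $i<i'$, the point $(a_i,b_{i'})$ lies in $A_0\times B_0$ but not in $R$. So some mixed form vanishes there. If $j=0$, there are no mixed forms, and the remaining semi-ladder has length at most one.

If $j>0$, Ramsey's theorem turns a sufficiently long semi-ladder into one of any prescribed length on which the same mixed $h_r$ vanishes for all $i<i'$. Let $b$ be its last second component. All earlier first components satisfy $\alpha_r(a_i)=-\beta_r(b)$, which defines a proper affine subspace of $A'$. The induction hypothesis bounds their number. ∎

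**Proof of Theorem 4.** The first assertion is Corollary 1(3). For the second, Lemma 6 gives a channel of some $R$. Negating both parameters if necessary, assume ${\bowtie}\in\{=,<,\le\}$.

*Strict comparisons between states.* Let $t_1,t_2$ be linear terms without next terms. With fresh data variables $\xi,\eta,\bar x,\bar y$, consider

$$\mathsf G\Big(\xi,\eta\in(-1,1)\ \land\ \tfrac{t_1}{4}<\xi\ \land\ \eta=\tfrac{t_2}{4}\ \land\ \bar x=\bar a(\xi)\ \land\ \bar y=\bar b(\eta)\ \land\ \big(\widetilde{\mathsf X}\bot\lor R(\bar x;\bigcirc\bar y)\big)\Big).$$

This formula belongs to the fragment. It forces the current value of $t_1$ to be below the next value of $t_2$ at every step.

Conversely, suppose that this comparison holds at every step and that both terms stay in $(-4,4)$. Then the fresh variables can be chosen to satisfy the formula. If $\bowtie$ is $=$ or $\le$, let $\xi$ be the next value of $\eta$. If it is $<$, take $\xi$ strictly between $t_1/4$ and that value. At the last position, take any $\xi\in(t_1/4,1)$. Negating both terms gives the reverse comparison.

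*Counter machines.* We reduce from halting of two-counter machines started with zero counters [Minsky, 1967]. As in Henzinger and Raskin [2000], the simulation must tolerate imprecise updates. Let the instructions be $1,\dots,Q$, where $1$ is initial and $Q$ halts. Decrements are guarded by zero tests.

Use variables $q,c_1,c_2,e$ and targets $q^*,c_1^*,c_2^*$. In every state, require $q\in\{1/Q,\dots,Q/Q\}$ and $0<e<1/16$. Require also that the targets follow the instruction coded by $q$:

- counter $i$ is read as zero exactly when $c_i>3/4$;
- $c_i^*$ is $c_i/2$ on an increment of counter $i$, $2c_i$ on a decrement, and $c_i$ otherwise;
- $q^*$ codes the next instruction, with $Q$ followed by itself.

Between consecutive states, impose the strict comparisons

$$q^*-\tfrac1Q<\bigcirc q<q^*+\tfrac1Q,\qquad c_i^*-e<\bigcirc c_i<c_i^*+e,\qquad \bigcirc e<e/4 .$$

The first of these forces $\bigcirc q=q^*$. Finally, require $q=1/Q$ and $c_1=c_2=1$ initially, and $\mathsf F(q=1)$.

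If the machine halts, a model is obtained by coding a counter value $n$ exactly as $2^{-n}$ and taking $e=8^{-t}/32$ at time $t$. All compared terms then lie in $(-4,4)$.

Conversely, take any model. For either counter, let $n_t\le t$ be its true value at time $t$, and let $r_t$ be $2^{n_t}$ times the value of its variable. Then $r_0=1$. As long as the model follows the machine,

$$|r_{t+1}-r_t|<2^{t+1}\cdot 4^{-t}/16=2^{-t}/8 .$$

So $r_t$ stays in $(3/4,5/4)$. The variable is therefore above $3/4$ when $n_t=0$, and below $5/8$ otherwise. By induction, every zero test is answered correctly and the model follows the machine. Since the model reaches $q=1$, the machine halts. ∎

### Encoding

**Proof of Theorem 5.** A solution of $\|\phi\|_m$ is a closed run, so SAT answers are correct by Lemma 2.

Suppose that $\phi$ has a shortest model $\mu_0,\dots,\mu_n$. By Lemma 2, all prefixes of its run are tight. So $[\![\phi]\!]_m$ is satisfiable for all $m\le n$, and $\|\phi\|_n$ is satisfiable. The algorithm therefore answers SAT. In particular, UNSAT answers are correct.

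Finally, suppose that $\phi$ is unsatisfiable and that the algorithm does not halt. Then there are tight runs of every length. A prefix of a tight run is tight, since a shortening of the prefix would shorten the whole run. Hence neither rejection rule fires at the first $m$ poised nodes of the branch following a tight run of length $m$. No branch is accepted, so the tableau is infinite. ∎
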